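# ANGLES AND THE OPTIMAL PROBABILITY OF EXACT REGULARIZATION FOR INCLUSION AND FIXED-POINT PROBLEMS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

Exact Tikhonov regularization is studied for problems in $\mathbb R^n$ with a random right-hand side. Let maximal monotone operators converge to $T$, and let the right-hand side have a density on the interior of the range of $T$. The probability of exact regularization is proved to be asymptotically at most the mean of $\prod_j\cos^2\alpha_j$, where the $\alpha_j$ are the sector angles of the derivative of $T^{-1}$. The same bound holds for constant conditioning and for finite termination of the proximal algorithm from every starting point. It is the first of a family of bounds on the law of the rank of the first-order regularization error. For every such $T$, one sequence attaining all these bounds is constructed. The optimal asymptotic probability of exact regularization is also determined for nonexpansive mappings.

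*Keywords:* conditioning, exact regularization, finite termination, maximal monotone, nonexpansive, null Lagrangian, sector angles.

*AMS subject classification:* 47H05, 47H09, 49J45, 65K10, 90C31.

## 1 Introduction

Tikhonov regularization is called exact when the regularized solution solves the original problem for all small values of the parameter. For convex minimization this property is well understood, together with weak sharp minima and finite termination of the proximal algorithm ([11, 7, 3, 8]). It holds for every solvable linear perturbation of a polyhedral function. Hence any convex function can be approximated by functions for which regularization is always exact.

Lemaire ([9], section 7) extended exact regularization to maximal monotone inclusions and to nonexpansive fixed-point problems, under a hypothesis he called constant conditioning. Related conditions for inclusions and variational inequalities are given in [15, 10, 12, 4]. These results treat one right-hand side at a time. We determine for how many right-hand sides their conclusions can hold, under any hypothesis at all, when the operator may be replaced by an arbitrary nearby one. We know of no earlier bound of this kind.

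The answer is simplest near a linear operator $L=H+K$, with $H$ symmetric positive definite and $K$ skew. Among maximal monotone operators tending to $L$, the largest limiting probability of exact regularization is
$$\det H/\det L .$$
When regularization is not exact, its first-order error is a linear map applied to the displacement of the anchor. Among the limiting laws of the rank of this map there is a stochastically smallest one, with generating function
$$t\mapsto\det(H+tK)/\det(H+K).$$
Among nonexpansive mappings tending to a linear strict contraction $C$, the largest limiting probability of exact regularization is $\det(I-|C|)/\det(I-C)$. We prove the corresponding statements near every maximal monotone operator and every nonexpansive mapping on $\mathbb R^n$ whose solvable right-hand sides have nonempty interior. No smoothness is assumed.

Bounding volume fractions by weakly continuous minors is the idea of the translation method for composites ([14]). See also [17] for semicontinuity of determinants restricted to a class of matrices, and [6] for maps with gradients of low rank. Here the main task is to find the optimal combinations of minors that are nonnegative on monotone matrices. We obtain them from Gaussian elements of a Grassmann algebra, a device familiar from fermionic states ([2]).

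Section 2 relates exact regularization to a rank, which we call the defect. Section 3 introduces the angles, and section 4 constructs the combinations of minors. The bounds are proved in section 5 (Propositions 5.1 and 5.2) and shown to be attained in section 6 (Propositions 6.1 and 6.2). Section 7 applies them to a single operator and to variational inequalities on polytopes.

## 2 Exact regularization and defect

Let $X=\mathbb R^n$ be Euclidean. Transposition is denoted by $*$, and $|C|:=(C^*C)^{1/2}$. Our problems depend on a right-hand side $y\in X$.

**Fixed-point.** For a nonexpansive $P:X\to X$, the solution set is
$$M_P(y):=\{x;\ x=P(x+y)\}.$$

**Inclusion.** For $T$ maximal monotone we take $P=J_T:=(I+T)^{-1}$, so that $M_P=T^{-1}$. By Minty's theorem, these $P$ are exactly the firmly nonexpansive mappings, that is, those for which $2P-I$ is nonexpansive. We use the index $T$ in place of $J_T$.

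**Minimization.** This is the case $T=\partial f$, where $M_T(y)=\operatorname{Argmin}(f-\langle y,\cdot\rangle)$.

Convergence $P_k\to P$ is pointwise, hence locally uniform. Convergence $T_k\to T$ means $J_{T_k}\to J_T$, which is graph convergence ([16], chapter 12).

The mapping $Y_P:=I-P$ is maximal monotone and $Y_P^{-1}=M_P+I$. Let $\Omega_P$ be the interior of its range. We call $y\in\Omega_P$ *regular* if $M_P(y)$ is a singleton $\{s\}$ and, for some matrix $A=DM_P(y)$,
$$\sup\{\|x-s-Ah\|;\ x\in M_P(y+h)\}=o(\|h\|).$$
Mignot's theorem ([13, 1]) says that a maximal monotone operator on $\mathbb R^n$ is differentiable in this sense almost everywhere in the interior of its domain. So almost every $y\in\Omega_P$ is regular.

The *defect* at a regular point is $\nu_P(y):=\operatorname{rank}DM_P(y)$. We put
$$E_P^q:=\{y\text{ regular};\ \nu_P(y)\le q\},\qquad q=0,\dots,n.$$
We call $y$ *sharp* if $M_P$ equals a fixed singleton near $y$. The set of sharp points is denoted by $\Sigma_P$. By monotonicity, every interior point of a set $T(s)$ is sharp for $T$.

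Following [9], the regularized solution with anchor $x$ and parameter $0<r\le1$ is the unique $x_r$ such that
$$x_r=P((1-r)x_r+rx+y).$$
For $P=J_T$ this reads $y\in T(x_r)+r(x_r-x)$. We consider three properties of $y\in\Omega_P$.

(C) *Constant conditioning.* There is $\delta>0$ such that $\|u-P(u+y)\|<\delta$ implies $P(u+y)\in M_P(y)$.

(R) *Exact regularization.* For every anchor, $x_r\in M_P(y)$ for all small $r$.

(F) *Finite termination.* Every sequence $u_{j+1}=P(u_j+y)$ reaches $M_P(y)$.

**Lemma 2.1** (i) *Let $y$ be regular, with $s$ and $A$ as above. Then $I+A$ is invertible and $P$ is differentiable at $s+y$, with derivative $A(I+A)^{-1}$.*

(ii) *For every Borel function $g\ge0$ vanishing outside $\Omega_P$,*
$$\int g(y)\,dy=\int g(Y_P(z))\det(I-DP(z))\,dz .$$
*In particular, $\det(I-DP(z))=0$ for almost every $z$ such that $Y_P(z)$ is a nonregular point of $\Omega_P$.*

Proof. (i) Since $Y_P$ is 2-Lipschitz, $\|h\|\le2\|(I+A)h\|$ for all $h$. Let $z=s+y$ and, for $z'$ near $z$, let $h=Y_P(z')-y$. Then $\|h\|\le2\|z'-z\|$ and $z'-z=(I+A)h+o(\|h\|)$. Hence $DY_P(z)=(I+A)^{-1}$.

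(ii) This is the area formula. Indeed, almost every point of $\Omega_P$ has exactly one preimage, and $\det(I-C)\ge0$ whenever $\|C\|\le1$. $\square$

**Proposition 2.1** (i) *A sharp point satisfies* (C), (R) *and* (F).

(ii) *At a regular point, $x_r=s+rA(x-s)+o(r)$. Thus the anchors for which the error is $o(r)$ form an affine subspace of codimension $\nu_P(y)$.*

(iii) *At a regular point, each of* (C) *and* (R) *implies $\nu_P(y)=0$. So does* (F) *if $P$ is firmly nonexpansive.*

Proof. For $s\in M_P(y)$, nonexpansiveness gives $\|x_r-s\|\le\|x-s\|$. Moreover,
$$x_r\in M_P(y+r(x-x_r)).$$
This proves (ii). It also shows that sharpness implies (R), and that (R) implies $A=0$.

Writing $h=u-P(u+y)$, we see that (C) means $M_P(y+h)\subset M_P(y)$ for $\|h\|<\delta$. So sharpness implies (C), and (C) implies $A=0$. At a sharp point $P(\cdot+y)$ equals $s$ on the ball of centre $s$ and radius $\delta/2$. Hence
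$$\|P(u+y)-s\|\le\max\{0,\|u-s\|-\delta/2\},$$
which gives (F).

Finally, let $P$ be firmly nonexpansive and $A\ne0$. Then $A$ is monotone, so $\ker A=\ker A^*$. Let $\pi$ be the orthogonal projection onto $V=(\ker A)^\perp$. The matrix $C=A(I+A)^{-1}$ vanishes on $V^\perp$ and maps $V$ onto $V$. Choose $c>0$ with $\|Cv\|\ge3c\|v\|$ on $V$.

Let $v$ be small with $\|v\|\le2\|\pi v\|$. By Lemma 2.1, $v':=P(s+v+y)-s$ differs from $C\pi v$ by at most $c\|\pi v\|$. Therefore
$$\|\pi v'\|\ge2c\|\pi v\|,\qquad\|v'\|\le2\|\pi v'\|,\qquad\|v'\|\le\|v\|.$$
By induction, the iteration started at $s+v$, with $v\in V\setminus\{0\}$ small, never reaches $s$. $\square$

Up to a null set, the set where (C) or (R) holds therefore lies between $\Sigma_P$ and $E^0_P$. For inclusions the same is true of (F). We shall bound the measure of $E^q_P$ from above, and construct examples in which $\Sigma_P$ is large.

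**Lemma 2.2** *Let $P_k\to P$ be nonexpansive and let $Q\subset\Omega_P$ be compact. For large $k$, $Q\subset\Omega_{P_k}$ and the sets $Y_{P_k}^{-1}(Q)$ lie in a fixed ball.*

Proof. Choose $\epsilon>0$ and finitely many points $Y_P(z_i)$ whose convex hull contains the $2\epsilon$-neighbourhood of $Q$. For large $k$,
$$\max_i\langle Y_{P_k}(z_i)-y,z\rangle\ge\epsilon\|z\|\qquad(y\in Q,\ z\in X).$$
So $Q$ is interior to the convex hull of the range of $Y_{P_k}$. The range of a maximal monotone operator on $\mathbb R^n$ contains the interior of its convex hull ([16], Theorem 12.41). This gives the first assertion.

If $Y_{P_k}(z)=y\in Q$, monotonicity gives $\langle Y_{P_k}(z_i)-y,z\rangle\le\langle Y_{P_k}(z_i)-y,z_i\rangle$. The right side is uniformly bounded, and hence so is $\|z\|$. $\square$

## 3 Angles

Let $m=\lfloor n/2\rfloor$. Write a monotone matrix as $A=H+K$, with $H$ symmetric positive semidefinite and $K$ skew.

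Suppose first that $H$ is positive definite. The eigenvalues of $H^{-1/2}KH^{-1/2}$ are $\pm i\tan\alpha_j$, $1\le j\le m$, with an additional $0$ if $n$ is odd. We order them so that $\pi/2>\alpha_1\ge\dots\ge\alpha_m\ge0$. The $\alpha_j=\alpha_j(A)$ are the classical sector angles, or phases, of $A$ ([18]).

The angles depend continuously on $A$. They are invariant under transposition and under congruence $A\mapsto W^*AW$. Since $A^{-1}=A^{-1}A^*(A^{-1})^*$, they are also invariant under inversion.

The angles do not increase if $H$ is replaced by $H'\succeq H$. Indeed, the matrix $H^{-1/2}KH^{-1/2}$ is then multiplied on the right by the contraction $H^{1/2}H'^{-1/2}$ and on the left by its transpose. For an arbitrary monotone $A$ we can therefore define
$$\alpha_j(A):=\lim_{\epsilon\downarrow0}\alpha_j(A+\epsilon I)=\sup_{\epsilon>0}\alpha_j(A+\epsilon I)\in[0,\pi/2].$$

The following functions will be the optimal densities.

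**Inclusion.** For monotone $A$, let
$$\rho_q(A):=\sum_{\Gamma\subset\{1,\dots,m\},\ 2\#\Gamma\le q}\ \prod_{j\in\Gamma}\sin^2\alpha_j\prod_{j\notin\Gamma}\cos^2\alpha_j .$$
This is the probability that $2(\beta_1+\dots+\beta_m)\le q$, where the $\beta_j$ are independent Bernoulli variables with means $\sin^2\alpha_j$. In particular, it is nonincreasing in each angle. If $H$ is positive definite, the generating function of this law is
$$\prod_j(\cos^2\alpha_j+t^2\sin^2\alpha_j)=\frac{\det(H+tK)}{\det(H+K)},$$
and $\rho_0(A)=\det H/\det A$.

**Fixed-point.** Suppose $I+A$ is invertible and $C=A(I+A)^{-1}$ has norm at most $1$. Let
$$\bar\rho(A):=\frac{\det(I-|C|)}{\det(I-C)} .$$
We have $0\le\bar\rho\le1$. To see this, write $C=U\operatorname{diag}(\sigma_i)V^*$ with $U,V$ orthogonal. Then $\det(I-C)$ is affine in each $\sigma_i$, nonnegative on $[0,1]^n$, and equal to $1$ at the origin. So it is at least $\prod_i(1-\sigma_i)$.

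For symmetric monotone $A$, as in minimization, all these densities equal $1$.

## 4 Angles and minors

Let $\mathcal M$ be the linear span of all minors of an $n\times n$ matrix, including the constant $1$. This space of functions is invariant under the substitutions $B\mapsto WBW'+B_0$.

Let $\Lambda X$ be the exterior algebra of $X$, with its orthonormal basis $e_a$, $a\subset\{1,\dots,n\}$. For a matrix $B=H+K$, put
$$\kappa=\sum_{i<j}K_{ij}\,e_i\wedge e_j .$$
Let $N$ be the operator of exterior multiplication by $\exp\kappa$. Let $\Lambda H$ be the operator induced by $H$ on $\Lambda X$. Its entries are the minors $\det H_{ab}$ when $\#a=\#b$, and $0$ otherwise. Define the symmetric operator
$$R(B):=N\,(\Lambda H)\,N^* .$$

**Lemma 4.1** (i) *Every entry of $R(B)$, as a function of $B$, belongs to $\mathcal M$.*

(ii) *If $B$ is monotone, then $R(B)\succeq0$ and $R(B)_{\emptyset\emptyset}=1$. Moreover $R(B+H')\succeq R(B)$ for every symmetric $H'\succeq0$.*

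(iii) *If $B$ is monotone of rank at most $q$, then $R(B)_{ab}=0$ whenever $\#a>q$ or $\#b>q$.*

Proof. (i) We work in the Grassmann algebra with generators $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$. Given elements $u_i,v_j$ of degree one, let $u_a$ be the product over $a$ in increasing order, and $v^b$ the product over $b$ in decreasing order. Expanding $\prod_i(1+u_i\sum_jB_{ij}v_j)$ gives
$$\exp\Big(\sum_{i,j}B_{ij}u_iv_j\Big)=\sum_{\#a=\#b}\det B_{ab}\ u_av^b. \tag{1}$$
Consider
$$\omega:=\frac12\sum_{i,j}B_{ij}(\xi_i-\eta_i)(\xi_j+\eta_j)=\kappa(\xi)+\sum_{i,j}H_{ij}\xi_i\eta_j-\kappa(\eta).$$
By (1) and the first expression, all coefficients of $\exp\omega$ belong to $\mathcal M$.

The three terms of the second expression commute, so
$$\exp\omega=\sum_{\#a=\#b}\det H_{ab}\ \big(e^{\kappa(\xi)}\xi_a\big)\big(\eta^be^{-\kappa(\eta)}\big).$$
By definition $e^{\kappa(\xi)}\xi_a=\sum_cN_{ca}\xi_c$. Reversing the order of all products changes $\kappa$ into $-\kappa$, so $\eta^be^{-\kappa(\eta)}=\sum_dN_{db}\eta^d$. Thus $\exp\omega=\sum_{c,d}R(B)_{cd}\,\xi_c\eta^d$, which proves (i).

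(ii) In each degree, $\Lambda H$ is a restriction of a tensor power of $H$. It is therefore positive semidefinite and nondecreasing in $H\succeq0$. Also $N^*e_\emptyset=e_\emptyset$.

(iii) If $Bx=0$, then $\langle Hx,x\rangle=0$, so $Hx=Kx=0$. Put $V=(\ker B)^\perp$. The range of $H$ lies in $V$, and $\kappa\in\Lambda^2V$. Hence the range of $R(B)$ lies in $\Lambda V$, which has no component of degree above $q$. We conclude by symmetry. $\square$

**Proposition 4.1** *Let $A$ be monotone, $0\le q\le n$ and $\delta>0$. There is $F\in\mathcal M$ such that*

(i) *$F(B)\ge0$ for every monotone $B$;*

(ii) *$F(B)=1$ for every monotone $B$ of rank at most $q$;*

(iii) *$F(A)\le\rho_q(A)+\delta$.*

Proof. Suppose first that the symmetric part of $A$ is positive definite. Congruence preserves monotonicity, rank, angles and $\mathcal M$. So we may assume that $A$ is block diagonal with blocks
$$\begin{pmatrix}c_j&s_j\\-s_j&c_j\end{pmatrix},\qquad c_j=\cos\alpha_j,\quad s_j=\sin\alpha_j,$$
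and a last block $(1)$ if $n$ is odd.

For $\Gamma\subset\{1,\dots,m\}$ let $f_\Gamma=\bigwedge_{j\in\Gamma}(e_{2j-1}\wedge e_{2j})$. The span $Z\cong(\mathbb R^2)^{\otimes m}$ of these vectors is invariant under the operators $N$, $N^*$ and $\Lambda H$ associated with $A$. On $Z$,
$$N=\bigotimes_j\begin{pmatrix}1&0\\s_j&1\end{pmatrix},\qquad\Lambda H=\bigotimes_j\begin{pmatrix}1&0\\0&c_j^2\end{pmatrix},\qquad R(A)=\bigotimes_j\begin{pmatrix}1&s_j\\s_j&1\end{pmatrix}.$$
Now
$$\begin{pmatrix}1&s_j\\s_j&1\end{pmatrix}=c_j^2\binom10\binom10^{*}+\binom{s_j}1\binom{s_j}1^{*}.$$
Expanding the tensor product, we get
$$R(A)|_Z=\sum_\Gamma\Big(\prod_{j\notin\Gamma}c_j^2\Big)v_\Gamma v_\Gamma^*,\qquad v_\Gamma:=\sum_{\Gamma'\subset\Gamma}\Big(\prod_{j\in\Gamma\setminus\Gamma'}s_j\Big)f_{\Gamma'} . \tag{2}$$

The $v_\Gamma$ form a basis of $Z$, triangular with respect to the $f_\Gamma$. Define $w\in Z$ by
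$$\langle w,v_\Gamma\rangle=\prod_{j\in\Gamma}s_j\quad\text{if }2\#\Gamma\le q,\qquad\langle w,v_\Gamma\rangle=0\quad\text{otherwise}.$$
Then $w-e_\emptyset$ is orthogonal to all $v_\Gamma$ with $2\#\Gamma\le q$, hence to all $f_\Gamma$ with $2\#\Gamma\le q$. So it has only components of degree greater than $q$.

Put $F(B)=\langle R(B)w,w\rangle$. Lemma 4.1 gives $F\in\mathcal M$, (i) and (ii). Formula (2) gives $F(A)=\rho_q(A)$.

For a general monotone $A$, take the function $F$ constructed for $A+\epsilon I$. By Lemma 4.1 (ii),
$$F(A)\le F(A+\epsilon I)=\rho_q(A+\epsilon I),$$
and the right side tends to $\rho_q(A)$ as $\epsilon\downarrow0$. $\square$

## 5 Angles and defect

A *law on* $\Omega_P$ will mean a probability measure on $\Omega_P$ that is absolutely continuous with respect to Lebesgue measure.

We use the weak continuity of minors ([5], chapter 8): if uniformly Lipschitz mappings $P_k$ converge locally uniformly to $P$, then $G(DP_k)\to G(DP)$ weakly-star in $L^\infty$ for every $G\in\mathcal M$.

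Let $\mathcal C$ be a set of matrices of norm at most $1$. Denote by $\mathcal G(\mathcal C,q)$ the set of $G\in\mathcal M$ such that $G\ge0$ on $\mathcal C$, and $G(C)\ge\det(I-C)$ for all $C\in\mathcal C$ of rank at most $q$. This set contains $C\mapsto\det(I-C)$.

**Lemma 5.1** *Let $P_k\to P$ be nonexpansive, with $DP_k\in\mathcal C$ almost everywhere. Let $g:\Omega_P\to[0,1]$ be Borel. Assume that at every regular $y$, with $C=DP(s+y)$,*
$$\inf\{G(C);\ G\in\mathcal G(\mathcal C,q)\}\le g(y)\det(I-C).$$
*Then $\limsup_k\mu(E^q_{P_k})\le\int g\,d\mu$ for every law $\mu$ on $\Omega_P$.*

Proof. By approximation in $L^1$, we may assume that the density $\zeta$ of $\mu$ is continuous with compact support in $\Omega_P$. Put
$$\phi_k:=\det(I-DP_k)\,\mathbf 1_{\{\operatorname{rank}DP_k\le q\}} .$$
By Lemmas 2.1 and 2.2, for large $k$,
$$\mu(E^q_{P_k})=\int\zeta(Y_{P_k}(z))\,\phi_k(z)\,dz .$$
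The functions $\zeta\circ Y_{P_k}$ are supported in a fixed ball and converge uniformly to $\zeta\circ Y_P$. Pass to a subsequence that realizes the upper limit and along which $\phi_k\to\phi$ weakly-star. The upper limit is then $\int(\zeta\circ Y_P)\,\phi$.

For $G\in\mathcal G(\mathcal C,q)$ we have $\phi_k\le G(DP_k)$, hence $\phi\le G(DP)$ almost everywhere. As $\mathcal M$ has finite dimension, $\mathcal G(\mathcal C,q)$ has a countable dense subset. So $\phi\le\inf_GG(DP)$ almost everywhere. It follows that
$$\phi\le(g\circ Y_P)\det(I-DP)\quad\text{almost everywhere on }Y_P^{-1}(\Omega_P).$$
Indeed, over regular points this is the hypothesis. Over the other points $\phi\le\det(I-DP)=0$ almost everywhere. Lemma 2.1 (ii) now gives the result. $\square$

**Proposition 5.1** *Let $T_k\to T$ be maximal monotone operators on $\mathbb R^n$, and let $\mu$ be a law on $\Omega_T$. Then, for $q=0,\dots,n$,*
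$$\limsup_k\mu(E^q_{T_k})\le\int\rho_q(DT^{-1}(y))\,d\mu(y).$$
*In particular, the probability of each of* (C), (R) *and* (F) *is asymptotically at most*
$$\int\prod_j\cos^2\alpha_j(DT^{-1}(y))\,d\mu(y).$$

Proof. Let $\mathcal C$ be the set of firmly nonexpansive matrices. Let $y$ be regular and $A=DT^{-1}(y)$. Take $F$ from Proposition 4.1 and put
$$G(C):=\det(I-C)\,F\big((I-C)^{-1}-I\big).$$
By Jacobi's formula, the product of $\det(I-C)$ and a minor of $(I-C)^{-1}$ is, up to sign, a minor of $I-C$. Hence $G$ extends to an element of $\mathcal M$.

If $C\in\mathcal C$ and $I-C$ is invertible, then $(I-C)^{-1}-I=C(I-C)^{-1}$ is monotone and has the same rank as $C$. So $G(C)\ge0$, and $G(C)=\det(I-C)$ if that rank is at most $q$. Replacing $C$ by $tC$ and letting $t\uparrow1$ extends both facts to all of $\mathcal C$. Thus $G\in\mathcal G(\mathcal C,q)$.

At $C=A(I+A)^{-1}$ we have $G(C)\le(\rho_q(A)+\delta)\det(I-C)$. Since $\delta$ is arbitrary, Lemma 5.1 applies. The last assertion follows from Proposition 2.1. $\square$

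Lemma 2.2 shows that $\mu(\Omega_{T_k})\to1$. Summation over $q$ then gives the following bound on the mean defect.

**Corollary 5.1** *Under the same assumptions,*
$$\liminf_k\int_{\Omega_{T_k}}\nu_{T_k}\,d\mu\ \ge\ 2\int\sum_j\sin^2\alpha_j(DT^{-1}(y))\,d\mu(y).$$

**Proposition 5.2** *Let $P_k\to P$ be nonexpansive mappings on $\mathbb R^n$, and let $\mu$ be a law on $\Omega_P$. Then*
$$\limsup_k\mu(E^0_{P_k})\le\int\bar\rho(DM_P(y))\,d\mu(y).$$
*The same bound holds for the probabilities of* (C) *and* (R).

Proof. Let $\mathcal C$ consist of all matrices of norm at most $1$. For orthogonal $U$, the function $G(C)=\det(I-U^*C)$ is nonnegative on $\mathcal C$ and equals $1$ at $0$. So it belongs to $\mathcal G(\mathcal C,0)$. Given $C$, choose $U$ with $C=U|C|$. Then $G(C)=\det(I-|C|)$, and Lemma 5.1 applies. $\square$

## 6 Optimality

We begin with a model for a linear operator $L=H+K$, where $H$ is positive definite. Choose an invertible $W$ with $H=W^*W$ and $K=W^*K_0W$, where $K_0$ is block diagonal with blocks
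$$\tan\alpha_j\ \Theta,\qquad\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
and a last block $(0)$ if $n$ is odd. For $h>0$ put
$$p_h(u):=\max_{l\in h\mathbb Z^n}\Big(\langle l,u\rangle-\tfrac12\|l\|^2\Big)=\tfrac12\|u\|^2-\tfrac12d(u,h\mathbb Z^n)^2,$$
$$L_h:=W^*(\partial p_h+K_0)W .$$
The operator $L_h$ is maximal monotone, and $L_h(x)=hL_1(x/h)$.

If $g$ is convex and $0\le\frac12\|\cdot\|^2-g\le nh^2$, the inequality $g(v)\ge g(u)+\langle v,v-u\rangle$ for $v\in\partial g(u)$ gives
$$\|v-u\|\le\sqrt{2n}\,h. \tag{3}$$
In particular, the values of $L_h$ are uniformly within $O(h)$ of those of $L$.

We shall also use the following consequence of the nonexpansiveness of $J_T$. If $T$ and $T'$ are maximal monotone, $T$ is single-valued, and $\|y-T(x)\|\le\epsilon$ for all $(x,y)\in T'$, then
$$\|J_{T'}(z)-J_T(z)\|\le\epsilon\qquad(z\in X). \tag{4}$$

**Lemma 6.1** *For each $q$ there is a lattice-periodic set $D_q$ of density $\rho_q(L)$ with the following property. Near each point of $hD_q$, the values of $L_h^{-1}$ lie in one affine subspace of dimension at most $q$.*

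Proof. By scaling and linear changes of variables, we may assume $h=1$ and $W=I$. Then $L_1$ is a product of planar operators and, for odd $n$, one operator on the line.

The $j$-th planar factor maps each $u\in(\mathbb Z+\frac12)^2$ onto the square
$$(I+\tan\alpha_j\,\Theta)u+[-\tfrac12,\tfrac12]^2 .$$
By monotonicity, its inverse equals $\{u\}$ on the interior of this square. These interiors are therefore disjoint. Their union $O_j$ is periodic, with density
$$1/\det(I+\tan\alpha_j\,\Theta)=\cos^2\alpha_j .$$
The inverse of the factor on the line is locally constant off $\mathbb Z$.

Let $D_q$ be the set of points whose $j$-th planar component lies outside $O_j$ for at most $q/2$ indices $j$. For odd $n$, require also that the last coordinate is not an integer. This set has the stated density and property. $\square$

**Proposition 6.1** *Let $T$ be maximal monotone on $\mathbb R^n$ with $\Omega_T\ne\emptyset$. There are maximal monotone $T_k\to T$ such that, for every law $\mu$ on $\Omega_T$ and every $q$,*
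$$\mu(E^q_{T_k})\to\int\rho_q(DT^{-1})\,d\mu,\qquad\mu(\Sigma_{T_k})\to\int\rho_0(DT^{-1})\,d\mu .$$

Proof. Fix a continuous probability density $\zeta$ on $X$ that is positive exactly on $\Omega_T$, and let $\mu=\zeta\,dy$. It is enough to obtain, for this $\mu$, lower limits at least equal to the stated integrals. Indeed, by Proposition 5.1, every weak-star cluster point of the indicator functions is at most $\rho_q(DT^{-1})$ on $\Omega_T$. The lower bound then forces equality almost everywhere, and the conclusion follows for every law.

For a firmly nonexpansive matrix $C$, let
$$b_q(C)=\det(I-C)\,\rho_q(C(I-C)^{-1}),$$
with $b_q(C)=0$ if $I-C$ is singular. If $P$ is firmly nonexpansive and $\mu(\Omega_P)=1$, Lemma 2.1 gives
$$\Phi_q(P):=\int\rho_q(DM_P)\,d\mu=\int\zeta(z-P(z))\,b_q(DP(z))\,dz .$$
We make three successive approximations. A diagonal choice then gives the sequence.

*Step 1: smoothing.* Let $P=J_T$ and $P_t=(1-t)P+\frac t2I$, with $0<t<1$. Then $\|2DP_t-I\|\le1-t$, and $\Omega_{P_t}=X$.

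Where $DP=A(I+A)^{-1}$, a calculation gives
$$DP_t(I-DP_t)^{-1}=(A+\epsilon I)(I+\epsilon A)^{-1},\qquad\epsilon=\frac t{2-t}.$$
This matrix is congruent to $A+\epsilon I+\epsilon A^*A+\epsilon^2A^*$. Writing $A=H+K$, the latter has symmetric part $\succeq H+\epsilon I$ and skew part $(1-\epsilon^2)K$. Its angles are therefore at most those of $A$. Hence $\liminf_{t\to0}b_q(DP_t)\ge b_q(DP)$ almost everywhere, the inequality being trivial where $I-DP$ is singular. Fatou's lemma gives $\liminf_{t\to0}\Phi_q(P_t)\ge\Phi_q(P)$.

Next we mollify $P_t$. The bound on $2DP_t-I$ is preserved, the derivatives converge almost everywhere, and $b_q$ is continuous on $\{\|2C-I\|\le1-t\}$. So Fatou's lemma applies again.

We may thus assume that $P$ is smooth with $\|2DP-I\|\le1-t$. Then $T=P^{-1}-I$ is a smooth, Lipschitz, strongly monotone diffeomorphism of $X$. By invariance of the angles under inversion,
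$$\Phi_q(J_T)=\int\zeta(T(x))\,\rho_q(DT(x))\det DT(x)\,dx .$$

*Step 2: affine pieces.* Divide a large cube into cubes of side $d$, and fix a small $\eta>0$. In each small cube, interpolate between $T$ and its first-order Taylor polynomial at the centre. Use a smooth cutoff supported inside that cube, equal to $1$ on the concentric open cube $Q_i$ of side $(1-\eta)d$, and with gradient $O(1/(\eta d))$.

As $d\to0$, the resulting mapping $T'$ tends to $T$ uniformly, together with its derivative. So it is Lipschitz and strongly monotone for small $d$. On $Q_i$ it has the form $L^ix+y_i$, where $L^i=H^i+K^i$ with $H^i$ positive definite. The sums
$$\sum_i\rho_q(L^i)\,\mu(T'(Q_i)) \tag{5}$$
tend to $(1-\eta)^n$ times the part of the last integral over the large cube. Hence they can be made arbitrarily close to $\Phi_q(J_T)$, for all $q$ at once.

*Step 3: insertion of the model.* Choose an open set $U_i$ with compact closure in $Q_i$. Let $0\le\chi_i\le1$ be smooth, compactly supported in $Q_i$, and equal to $1$ on $U_i$. With $W_i$ associated with $L^i$ as above, put
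$$g_{i,h}(x):=\max\Big\{p_h(W_ix),\ \tfrac12\|W_ix\|^2-nh^2\chi_i(x)\Big\}.$$
For small $h$ this function is convex. It equals $p_h\circ W_i$ on $U_i$, and $\frac12\langle H^ix,x\rangle$ off the support of $\chi_i$. Define
$$T_h:=T'+\sum_i(\partial g_{i,h}-H^i).$$

On $Q_i$ we have $T_h=\partial g_{i,h}+K^i+y_i$. Off the supports of the $\chi_i$ we have $T_h=T'$. So $T_h$ is everywhere defined and locally monotone. Subdividing segments shows that it is monotone. For large $\lambda$, the operator $T_h+\lambda I$ is the sum of a convex subdifferential and a Lipschitz strongly monotone mapping, so it is onto. Hence $T_h$ is maximal monotone. By (3), its values are uniformly within $O(h)$ of those of $T'$. By (4), $T_h\to T'$.

Let $Q$ be a compact subset of $T'(U_i)$. For small $h$ and all $y$ in a neighbourhood of $Q$, the set $T_h^{-1}(y)$ is nonempty by Lemma 2.2. It lies in $U_i$, because $(T')^{-1}$ is Lipschitz. On $U_i$ we have $T_h=(L^i)_h+y_i$.

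Let $D^i_q$ be the sets of Lemma 6.1 for $L^i$. It follows that almost every point of $Q\cap(y_i+hD^i_q)$ belongs to $E^q_{T_h}$, and that for $q=0$ all these points are sharp. By periodicity,
$$\mu(Q\cap(y_i+hD^i_q))\to\rho_q(L^i)\,\mu(Q).$$
The sets $T'(U_i)$ are disjoint, so
$$\liminf_{h\to0}\mu(E^q_{T_h})\ge\sum_i\rho_q(L^i)\,\mu(T'(U_i)).$$
For $q=0$ the same holds with $\Sigma_{T_h}$ in place of $E^0_{T_h}$. Taking $U_i$ large in $Q_i$ brings the right side arbitrarily close to (5). $\square$

**Proposition 6.2** *Let $P$ be nonexpansive on $\mathbb R^n$ with $\Omega_P\ne\emptyset$. There are nonexpansive $P_k\to P$ such that, for every law $\mu$ on $\Omega_P$,*
$$\mu(\Sigma_{P_k})\to\int\bar\rho(DM_P)\,d\mu .$$

Proof. As before, now using Proposition 5.2, it suffices to prove the lower bound for one continuous density $\zeta$ that is positive exactly on $\Omega_P$. Since $\det(I-|C|)$ vanishes when $\|C\|\le1$ and $I-C$ is singular, Lemma 2.1 gives
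$$\int\bar\rho(DM_P)\,d\mu=\int\zeta(z-P(z))\det(I-|DP(z)|)\,dz .$$

Replace $P$ by $(1-t)P$, mollify, and introduce affine pieces as in Step 2. By Fatou's lemma and continuity of the integrand, the loss is arbitrarily small. We may thus assume that $\|DP\|\le\gamma_0<1$, and that all but an arbitrarily small part of the last integral comes from finitely many disjoint open cubes on which $P$ is affine.

On one such cube write $DP=U\operatorname{diag}(\sigma_i)V^*$, with $U,V$ orthogonal and $\sigma_i\ge0$. Fix $\gamma\in(\gamma_0,1)$. Choose 1-periodic Lipschitz functions $w_i$ such that $\sigma_i+w_i'$ equals $\gamma$ on $(0,\sigma_i/\gamma)$ and $0$ on $(\sigma_i/\gamma,1)$. With a smooth cutoff $0\le\chi\le1$ compactly supported in the cube, add to $P$ the mapping
$$z\mapsto h\,\chi(z)\,U\big(w_i((V^*z)_i/h)\big)_{1\le i\le n} .$$
Do this on each cube, and call the result $P_h$. Then $P_h\to P$ uniformly. On the cube,
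$$DP_h=U\operatorname{diag}(\sigma_i+\chi w_i')V^*+O(h),$$
so $P_h$ is a strict contraction for small $h$.

Let $O$ be the interior of $\{\chi=1\}$. The mapping $P_h$ is locally constant on the intersection of $O$ with an open periodic set of period $h$ and density $\prod_i(1-\sigma_i/\gamma)$. There the homeomorphism $I-P_h$ is locally a translation, and its values are sharp. The $\mu$-measure of these values tends to
$$\prod_i(1-\sigma_i/\gamma)\int_O\zeta(z-P(z))\,dz .$$
Sum over the cubes, enlarge the sets $O$, and let $\gamma\uparrow1$. A diagonal choice ends the proof. $\square$

**Remark 6.1** The two classes have different optimal values. In the plane, take $T=I+\Theta$. The optimal limiting probability of exact regularization is $1/2$ among resolvents tending to $J_T$. Among all nonexpansive mappings tending to $J_T$, it is $3-\sqrt5$. For the bilinear saddle operator $T=\Theta$, the two values are $0$ and $3-2\sqrt2$. For general nonexpansive mappings we have treated only $q=0$.

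## 7 Applications

Scaling turns the preceding results into statements about one operator. Densities of subsets of $X$ are taken along balls centred at $0$ whose radius tends to infinity.

**Corollary 7.1** *Let $L=H+K$ with $H$ positive definite. Let $T$ be maximal monotone with*
$$\sup\{\|y-Lx\|;\ (x,y)\in T\}<\infty .$$
*Then $E^q_T$ has upper density at most $\rho_q(L)$ for every $q$. In particular, the right-hand sides satisfying* (C), (R) *or* (F) *have upper density at most $\det H/\det L$. The operator $L_1$ of section 6 attains all these bounds.*

Proof. By (4), the operators $x\mapsto T(tx)/t$ tend to $L$ as $t\to\infty$. Their sets of defect at most $q$ are $E^q_T/t$. Apply Proposition 5.1 with the uniform law on the unit ball, and use $\rho_q(L^{-1})=\rho_q(L)$.

Lemma 2.2 and the same scaling show that $\Omega_T=X$. For $T=L_1$, Lemma 6.1 then gives the reverse inequalities and the inclusion $D_0\subset\Sigma_T$. $\square$

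For instance, let $n$ be even and let all angles of $L$ equal $\alpha>0$. The optimal density of exact regularization is then $\cos^n\alpha$, which is exponentially small in the dimension.

A linear program on a polytope is solved at a vertex. Our last result shows that a skew term prevents this with a definite probability, however the polytopes approximating a ball are chosen.

Let $a\in\mathbb R^3\setminus\{0\}$, and let $N_Q$ denote the normal cone operator of a convex set $Q$. Consider
$$y\in a\times x+N_Q(x). \tag{6}$$
When $Q$ is the unit ball and $\langle a,y\rangle\ne0$, the solution $x=x(y)$ is a unit vector, and $y=a\times x+\lambda x$ with $\lambda=\lambda(y)>0$.

**Corollary 7.2** *Let polytopes $Q_k$ tend to the unit ball of $\mathbb R^3$ in Hausdorff distance, and let $y$ have an absolutely continuous law $\mu$. The probability that (6), with $Q=Q_k$, has a solution at a vertex has upper limit at most*
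$$\int\frac{\lambda(y)^2}{\lambda(y)^2+\langle a,x(y)\rangle^2}\,d\mu(y)<1 .$$

Proof. Let $T_k$ and $T$ be the operators in (6) for $Q_k$ and for the ball. They are maximal monotone with bounded domains, hence onto. Passing to the limit in the variational inequality that defines $J_{T_k}(z)$ shows that $T_k\to T$.

For a vertex $v$, the convex set $T_k(v)$ has a null boundary, and its interior consists of sharp points. So the probability in question is at most $\mu(E^0_{T_k})$.

At a regular $y$ with $\langle a,y\rangle\ne0$, differentiate the equations $y=a\times x+\lambda x$ and $\|x\|=1$. We find that $DT^{-1}(y)$ vanishes on $\mathbb Rx$. On $x^\perp$ it is the inverse of
$$u\mapsto\lambda u+\langle a,x\rangle\,x\times u .$$
Its only angle therefore satisfies $\tan\alpha_1=|\langle a,x\rangle|/\lambda$, and Proposition 5.1 gives the bound. The integrand is less than $1$ almost everywhere, since $\langle a,y\rangle=\lambda\langle a,x\rangle$. $\square$
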